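\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Largest eigenvalue under hard and soft degree constraints]{Largest eigenvalue under hard and soft degree constraints:\\ a factor $\sqrt2$ and a threshold at $n^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the expected largest adjacency eigenvalue of the uniform simple graph with given degrees (the micro-canonical ensemble) with that of the maximum-entropy random graph with the same expected degrees (the canonical ensemble). Dionigi, Garlaschelli, Hazra and den Hollander found a shift by $1$ between hard and soft constraints when the degrees are large, comparable and $o(\sqrt n)$. We allow arbitrary positive degrees, and ask only that the maximal degree $m_\infty$ and $n/m_\infty$ both grow faster than every power of $\log n$. We prove that the ratio of the canonical to the micro-canonical expectation then lies asymptotically between $1$ and $\sqrt2$, and we determine its largest possible value. This value tends to $1$ for $m_\infty\ll n^{2/3}$, tends to $\sqrt2$ for $m_\infty\gg n^{2/3}$, and follows an explicit curve in between. We also show that the additive shift can diverge as soon as $m_\infty/\sqrt n$ does, that it can be of order $\sqrt n$, and that it is $O(\sqrt{n\log n})$ for every degree sequence.
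\end{abstract}

\maketitle

\section{Introduction and main results}

\paragraph{\bf Motivation.}
The degrees of a random graph can be prescribed exactly or on average. The two resulting ensembles are not equivalent in the sense of relative entropy \cite{SMHG}, and the largest eigenvalue $\lambda_1$ of the adjacency matrix was proposed in \cite{DGHM} as an observable that detects this. Write $m_0$ and $m_\infty$ for the smallest and the largest degree, and $m_k=\sum_i d_i^k$ for $k\geq1$. The main result of Dionigi, Garlaschelli, Hazra and den Hollander \cite{DGHH} is that, under hard constraints,
\begin{equation}\label{eq:source}
\E[\lambda_1]=\frac{m_2}{m_1}+\frac{m_1m_3}{m_2^2}-1+o(1)
\qquad\text{when } m_0\asymp m_\infty,\quad 1\ll m_\infty\ll\sqrt n.
\end{equation}
For the Chung--Lu model the same expansion holds without the term $-1$, provided that $m_\infty$ also exceeds a suitable power of $\log n$ \cite{DGHHM}. In this regime, then, the choice of ensemble has a bounded effect, which does not depend on the degrees. We ask how large the effect can be for other degree sequences.

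Earlier comparisons do not answer this question. The two ensembles are close in the cut metric for dense graphs \cite{CDS,BH} and, by recent work of Mehrdad \cite{Meh}, down to an average degree slightly above $\log n$. However, the cut metric does not control $\lambda_1$ in a sparse graph with hubs. The subgraph probabilities of Gao and Ohapkin \cite{GO} are asymptotically exact when the $m_\infty$ largest degrees have sum $o(m_1)$, which fails for our extremal sequences. Chung, Lu and Vu \cite{CLV} identify $\lambda_1$ under soft constraints when one of $m_2/m_1$ and $\sqrt{m_\infty}$ dominates the other by a logarithmic factor, but their model requires $m_\infty^2\leq m_1$. A discrepancy in $\lambda_1$ at leading order is known for a different constraint, namely a subgraph count in a dense graph \cite{HM}.

\medskip
\paragraph{\bf Main theorems.}
Let $\vec d=(d_i)_{i\in[n]}$ be graphical. We write $\Pro,\E$ for the uniform law on the simple graphs with degree sequence $\vec d$. We write $\Pro^*,\E^*$ for the law of maximal entropy on simple graphs with expected degree sequence $\vec d$. Limits are taken as $n\to\infty$.

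\begin{assumption}\label{ass}
{\rm All degrees are at least $1$, and $(\log n)^c\ll m_\infty\ll n/(\log n)^c$ for every $c>0$.}\hfill$\spadesuit$
\end{assumption}

\noindent
Nothing is assumed about the shape of $\vec d$. Put
\[
\varphi(a,\tau)=\frac{a+\sqrt{a^2+4\tau}}2,
\qquad
\cR(b)=\max_{0\leq\theta\leq1}\frac{\varphi(\theta/b,1+\theta)}{\varphi(\theta/b,1)},\quad b>0 .
\]
The function $\cR$ is continuous and non-decreasing, with $\cR>1$, $\cR(0+)=1$ and $\cR(\infty)=\sqrt2$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:main}
1-o(1)\leq\frac{\E^*[\lambda_1]}{\E[\lambda_1]}\leq\cR\Big(\frac{m_\infty^{3/2}}{n}\Big)+o(1),
\end{equation}
and $\lambda_1/\E[\lambda_1]\to1$ in $\Pro$-probability. For every choice of $m_\infty=m_\infty(n)$ allowed by Assumption~\ref{ass}, there are positive degree sequences with this maximal degree for which the upper bound is an asymptotic equality.
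\end{theorem}

Thus, within the range of Assumption~\ref{ass}, the two ensembles agree to leading order for all degree sequences if and only if $m_\infty\ll n^{2/3}$. The additive shift $\Delta=\E^*[\lambda_1]-\E[\lambda_1]$ can be large well below this threshold. The next theorem does not use Assumption~\ref{ass}.

\begin{theorem}\label{thm:shift}
There is an absolute constant $C$ such that $|\Delta|\leq C\sqrt{n\log n}$ for every graphical sequence. Along suitable sequences $n\to\infty$, each of the following occurs for some positive degree sequences.
\begin{itemize}
\item[(a)] $\Delta\geq\frac13(\sqrt5-\sqrt3)\sqrt n-o(1)$.
\item[(b)] $m_\infty/\sqrt n$ diverges as slowly as we wish, and $\Delta\geq(1-o(1))\,m_\infty^2/n$.
\item[(c)] $m_\infty/m_0$ diverges as slowly as we wish, and $\Delta\geq(\frac13-o(1))\sqrt{m_\infty/m_0}$.
\end{itemize}
\end{theorem}

By (b) and (c), if one of the conditions $m_0\asymp m_\infty$ and $m_\infty\ll\sqrt n$ in \eqref{eq:source} is dropped and the other is relaxed by any diverging factor, then the shift need not stay bounded. We do not prove upper bounds matching (b) and (c). We also leave open whether the bound $\sqrt2$ persists when $m_\infty$ is within a power of $\log n$ of $n$. Some lower bound on $m_\infty$ is necessary in Theorem~\ref{thm:main}, since for cubic graphs the ratio diverges \cite{KS}.

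\medskip
\paragraph{\bf Breaking of ensemble equivalence.}
The proof shows where the discrepancy comes from. To leading order, $\lambda_1$ does not notice whether the constraints on the hubs are hard or soft, and only the vertices of small degree matter. Such a vertex $i$ is the midpoint of $d_i(d_i-1)$ directed paths of length two under $\Pro$, and of about $d_i^2$ on average under $\Pro^*$. After these vertices are eliminated from the eigenvalue equation, the two ensembles differ by a single matrix of rank one (Theorem~\ref{thm:red}). This matrix can be comparable with $\lambda_1^2$ when a positive fraction of the small vertices is attached to hubs of degree $m_\infty$. That takes about $n/m_\infty$ hubs, which form an almost complete graph. The eigenvalue $n/m_\infty$ of this graph hides the effect unless it is $O(\sqrt{m_\infty})$, which explains the exponent $2/3$.

\medskip
\paragraph{\bf Outline.}
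In Section~\ref{sec:can} we state the rank-one comparison and prove its canonical half. Section~\ref{sec:bound} contains the main estimate, which compares the two ensembles on a set of pairs containing all those with a large edge probability. Section~\ref{sec:proof} completes the comparison, optimises over the degrees and gives the examples.

\section{Canonical ensemble and vertices of small degree}\label{sec:can}

\paragraph{\bf Notation and tools.}
Put $D=m_\infty$, $\ell=\lceil\log n\rceil$ and $(a)_r=a(a-1)\cdots(a-r+1)$. The symbol $\eta$ denotes any quantity that is $O(\ell^{-c})$ for every $c$, uniformly in the indices present. Under Assumption~\ref{ass}, $1/D=\eta$ and $D/n=\eta$. Changing $t$ edges changes an adjacency matrix by at most $\sqrt{2t}$ in operator norm. We use two standard results, with absolute constants $c,C$.
\begin{itemize}
\item[(T1)] Let $f$ be convex and $1$-Lipschitz. If $Z$ has independent $\{0,1\}$-valued coordinates, then $|f(Z)-\E f(Z)|>t$ with probability at most $Ce^{-ct^2}$. If $Z$ consists of independent blocks of Euclidean norm at most $\sqrt K$, then $f(Z)-\E f(Z)>t$ with probability at most $e^{-t^2/8K}$. These follow from \cite[Theorems 7.12 and 6.7]{BLM}.
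\item[(T2)] If $M_i$ are independent centred symmetric matrices of order at most $n$ with $\|M_i\|\leq K$, then $\E\|\sum_iM_i\|\leq C(\ell\,\|\sum_i\E M_i^2\|)^{1/2}+CK\ell$ \cite[Theorem 6.1.1]{Tr}.
\end{itemize}

\paragraph{\bf Edge probabilities.}
Under $\Pro^*$ the edges are independent, and their probabilities maximise the sum of the binary entropies given the expected degrees. Some of them may equal $0$ or $1$. To avoid this, replace the constraint by the penalty $t\sum_i(\sum_{j\neq i}p_{ij}-d_i)^2$. The maximiser then has the form
\begin{equation}\label{eq:p}
p_{ij}=\frac{x_ix_j}{1+x_ix_j},\qquad x_i>0,
\end{equation}
and it converges to the constrained maximiser as $t\to\infty$. For each $n$ we take $t$ so large that the resulting law is within total variation distance $n^{-10}\delta_n$ of $\Pro^*$, with $\delta_n\leq1$ as in Lemma~\ref{lem:hit} below. Except in the examples for Theorem~\ref{thm:shift}, $\Pro^*$ now denotes this law. The change is absorbed by all our error terms. Conditioning $\Pro^*$ on the degree sequence $\vec d$ gives exactly $\Pro$.

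Label the vertices so that $x_i$ and $d_i$ are non-increasing. Let $P=(p_{ij})$, with \eqref{eq:p} used on the diagonal too, and put
\[
X=\sum_jx_j,\qquad \xi_j=x_j/X,\qquad \sigma=\max\{\|P\|,\sqrt D\}.
\]
Jensen's inequality and the bound $\lambda_1\geq\sqrt{\deg(1)}$ give $\E^*[\lambda_1]\geq(1-o(1))\sigma$. Let
\[
k=\begin{cases}\lceil\sigma^2\ell^{-10}\rceil,&\sigma^2<n\ell^2,\\ n,&\sigma^2\geq n\ell^2,\end{cases}
\qquad h=\ell^{50},\qquad K=\ell^{120},\qquad \eps=\ell^{-20}.
\]

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass}:
\begin{itemize}
\item[(a)] $X^2\geq m_1-o(1)$ and $\|\xi\|^2\leq\xi_1\leq(1+o(1))D/n$;
\item[(b)] $p_{ij}\leq\sigma/\sqrt{ij}$, and hence $\sum_{i,j}p_{ij}^2\leq4\sigma^2\ell^2$;
\item[(c)] $d_i=(1+\eta)x_iX$ for all $i>k$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $1\leq d_i\leq x_iX+n^{-9}$. Summing gives the first claim. The same bound gives $x_1x_i\geq(1-o(1))\xi_1$, so $D\geq(1-o(1))n\xi_1/(1+\xi_1)$, which proves (a). All entries of the upper left $i\times j$ block of $P$ are at least $p_{ij}$, which proves (b). For $i>k$, (b) gives $\sum_jp_{ij}^2\leq2\ell^{11}$. Since $x_ix_j-p_{ij}=x_ix_jp_{ij}$,
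\[
0\leq1-\frac{\sum_{j\neq i}p_{ij}}{x_iX}=\sum_j\xi_jp_{ij}+\frac{p_{ii}}{x_iX}\leq\sqrt{2\xi_1\ell^{11}}+\xi_1=\eta.\qedhere
\]
\end{proof}

\paragraph{\bf Light vertices.}
Call $i$ \emph{light} if $i>k$ and $d_i\leq K$, and \emph{heavy} otherwise. Let $\hat A$ and $\hat\xi$ be the restrictions of the adjacency matrix and of $\xi$ to the heavy vertices. Put
\[
\nu=\sum_{i\text{ light}}d_i,\qquad \nu_2=\sum_{i\text{ light}}(d_i)_2,\qquad
\Gamma=\nu\diag(\hat\xi)+\nu_2\hat\xi\hat\xi^t,\qquad \Gamma^*=\Gamma+\nu\hat\xi\hat\xi^t .
\]
By Lemma~\ref{lem:basic}, $p_{ij}=(1+\eta)d_i\xi_j=\eta$ for light $i$ and all $j$. Therefore
\begin{equation}\label{eq:nu}
\nu\xi_1\leq(1+\eta)D,\qquad(\nu+\nu_2)\|\xi\|^2\leq(1+\eta)\sigma^2,\qquad\|\Gamma^*\|=O(\sigma^2).
\end{equation}
For $M$ symmetric and $\Sigma$ positive semi-definite, both with non-negative entries, let
\[
\Lambda(M,\Sigma)=\max_{\|v\|=1}\varphi(v^tMv,v^t\Sigma v).
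\]
The maximum is attained at some $v\geq0$. Since $\varphi(a,\tau)$ is the largest eigenvalue of $\big(\begin{smallmatrix}a&\sqrt\tau\\ \sqrt\tau&0\end{smallmatrix}\big)$, the largest eigenvalue of $\big(\begin{smallmatrix}M&B\\ B^t&0\end{smallmatrix}\big)$ is $\Lambda(M,BB^t)$. For the same reason, $\Lambda$ is convex in $M$ and
\begin{equation}\label{eq:lip}
|\Lambda(M,\Sigma)-\Lambda(M',\Sigma')|\leq\|M-M'\|+\|\Sigma-\Sigma'\|^{1/2}.
\end{equation}
Put $\bar\Lambda=\E^*[\Lambda(\hat A,\Gamma)]$ and $\bar\Lambda^*=\E^*[\Lambda(\hat A,\Gamma^*)]$. Note that both are canonical expectations.

\begin{theorem}\label{thm:red}
Under Assumption~\ref{ass}, $\E^*[\lambda_1]\sim\bar\Lambda^*$, $\E[\lambda_1]\sim\bar\Lambda$, and $\lambda_1/\bar\Lambda\to1$ in $\Pro$-probability.
\end{theorem}

\begin{proof}[Proof of the first claim]
Delete the edges between light vertices. This changes $\lambda_1$ by at most the largest degree of a light vertex, whose $\Pro^*$-mean is $O(K)$. The largest eigenvalue is now $\Lambda(\hat A,\sum_iy_iy_i^t)$, where $y_i$ is the indicator vector of the heavy neighbours of the light vertex $i$. The $y_i$ are independent, and $\E^*\sum_iy_iy_i^t=(1+\eta)\Gamma^*$ entry by entry. By the Chernoff bound, $\|y_i\|^2>2K$ has probability at most $e^{-cK}$, so we may replace $y_i$ by $0$ on this event. Then (T2) and \eqref{eq:nu} give
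\[
\E^*\Big\|\sum_iy_iy_i^t-\Gamma^*\Big\|=O\big(\sigma\sqrt{K\ell}+K\ell\big)+\eta\sigma^2=o(\sigma^2).
\]
Now apply \eqref{eq:lip}.
\end{proof}

By Cauchy--Schwarz, $(\hat\xi^tv)^2\leq\sum_j\xi_jv_j^2$, so $\Gamma\preceq\Gamma^*\preceq2\Gamma$. Also $\varphi(a,2\tau)\leq\sqrt2\,\varphi(a,\tau)$ for $a\geq0$. Hence, for large $n$,
\begin{equation}\label{eq:sandwich}
\sigma/2\leq\bar\Lambda\leq\bar\Lambda^*\leq\sqrt2\,\bar\Lambda .
\end{equation}

\section{Bound on the law of the dense part}\label{sec:bound}

Suppose that Assumption~\ref{ass} holds and that $\sigma^2<n\ell^2$, so that $h<k\leq2n\ell^{-8}$. Put
\[
H=[h],\qquad J=[k]\setminus H,\qquad U=[n]\setminus[k],\qquad L=\sum_{i\in U}d_i\geq n/2 .
\]
The \emph{dense part} of a graph consists of its edges inside $[k]$ and its edges between $H$ and $U$. We write $\Pro(g)$ and $\Pro^*(g)$ for the probability that it equals $g$. The other pairs fall into \emph{classes}, indexed by $J_0=J\cup\{0\}$. Class $j\in J$ consists of the pairs $ij$ with $i\in U$, and class $0$ of the pairs inside $U$. Let $\mu_j$ be the $\Pro^*$-mean of the number of edges in class $j$.

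For $i\in U$ let $s_i=\deg_g(i)\leq h$, and let $s=\sum_{i\in U}s_i$. A graph with degree sequence $\vec d$ and dense part $g$ has exactly $a_j$ edges in class $j$, where
\[
a_j=d_j-\deg_g(j)\quad(j\in J),\qquad 2a_0=L-s-\sum_{j\in J}a_j .
\]
Call $g$ \emph{admissible} if $\deg_g(j)=d_j$ on $H$, $s_i\leq d_i$ on $U$, and $a_j\geq0$ on $J_0$. In that case $s\leq hD=\eta L$, and we define
\[
I(g)=\sum_{j\in J_0}I_j,\quad I_j=a_j\log\frac{a_j}{\mu_j}-a_j+\mu_j,\qquad
V(g)=\sum_{i\text{ light}}s_i\mathbf 1\{s_i\geq2\}.
\]

\begin{theorem}\label{thm:transfer}
For every admissible $g$, $\ \Pro(g)\leq\exp\big(Ck\ell^2-\tfrac12I(g)\big)\,\Pro^*(g)$.
\end{theorem}

The point is that the loss $k\ell^2$ is $o(\sigma^2)$, even when $\sigma^2$ is far smaller than $n$. We write $\Pro(g)=\Omega(g)/\sum_{g'}\Omega(g')$, where $\Omega(g)$ counts the graphs with degree sequence $\vec d$ and dense part $g$. After two general lemmas we estimate the numerator and the denominator.

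\subsection{Counting estimates}

The first lemma uses logistic random weights, as in \cite{BS}, and the classical rounding of odd cycles from \cite{FHM}.

\begin{lemma}\label{lem:hit}
For each $n\geq2$ there is a $\delta_n\in(0,1]$ with the following property. Take a multigraph, possibly with loops, with $r\leq n$ vertices and $N\leq n^3$ edges, in which any two distinct vertices are adjacent. Keep each edge $e$ independently with probability $p_e\in(0,1)$. Suppose that, for some positive numbers $y_v$,
\[
n^{-5}y_uy_v\leq\frac{p_e}{1-p_e}\leq n^5y_uy_v\qquad\text{for every edge }e=uv .
\]
Suppose also that the expected degrees are within $\delta_n$ of an integer vector $\vec c$ with even sum. Then the degree vector equals $\vec c$ with probability at least $n^{-Cr}$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $B$ be the incidence matrix, in which a loop has entry $2$. Let $\mathcal Z$ be the set of extreme points of the polytope $\{z\in[0,1]^N\colon Bz=\vec c\,\}$, and let $w_p(z)=\prod_ep_e^{z_e}(1-p_e)^{1-z_e}$, with $0^0=1$.

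\smallskip\noindent{\bf 1.}
We claim that, for every $p\in[0,1]^N$ with $Bp=\vec c$,
\begin{equation}\label{eq:vertices}
\sum_{z\in\mathcal Z}w_p(z)\geq\tfrac12(4N^2)^{-r}.
\end{equation}
By passing to a face and discarding dependent rows, we may assume that $0<p_e<1$ and that $B$ has full row rank. Let $\zeta_e$ be independent and uniform on $(0,1)$, and maximise $\sum_e(\logit p_e-\logit\zeta_e)z_e$ over the polytope, where $\logit p=\log(p/(1-p))$. For a basis $S$ of the columns of $B$, define $p^S$ by $\logit p^S=\logit p-B^tu$, where $u$ is chosen so that $p^S_e=\zeta_e$ for $e\in S$. Thus $p^S$ depends only on $(\zeta_e)_{e\in S}$. A bounded feasible linear programme has an optimal basis, so almost surely there are $S$ and $z\in\mathcal Z$ with
\begin{equation}\label{eq:basis}
z_e=\mathbf 1\{\zeta_e<p^S_e\}\qquad\text{for all }e\notin S.
\end{equation}
With probability at least $\frac12$, all $\zeta_e$ lie in $[\frac1{4N},1-\frac1{4N}]$. Fix $S$ and $z$, and condition on values of $(\zeta_e)_{e\in S}$ in this interval. Then \eqref{eq:basis} has probability at most $(4N)^rw_{p^S}(z)$. The function $\log w_{p^S}-\log w_p$ is affine with gradient $-B^tu$, so it is constant on the polytope. Its value at $p$ is minus a relative entropy. Hence $w_{p^S}(z)\leq w_p(z)$. Summing over $z$ and over at most $N^r$ bases gives \eqref{eq:vertices}.

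The left side of \eqref{eq:vertices} is continuous in $p$ on the closed cube, and for given $n$ there are finitely many pairs $(B,\vec c\,)$. By compactness, \eqref{eq:vertices} holds with $\frac14$ in place of $\frac12$ whenever $\|Bp-\vec c\,\|_\infty\leq\delta_n$, for a suitable $\delta_n$.

\smallskip\noindent{\bf 2.}
Let $z\in\mathcal Z$. Its fractional edges have linearly independent columns, and no vertex has degree one in the graph that they form. So they form vertex-disjoint odd cycles (possibly loops), on which $z=\frac12$. The number of cycles is even, because $\sum_ez_e$ is an integer. Pair the cycles. For each pair choose an edge $e$ joining the two cycles, and replace $z_e\in\{0,1\}$ by $1-z_e$. Then round each cycle alternately, starting at the endpoint of $e$, so as to compensate this change.

The result $z'$ is integral, satisfies $Bz'=\vec c$, and differs from $z$ in at most $2r$ coordinates. The factors $y_v$ cancel in $w_p(z')/w_p(z)$, so this ratio is at least $n^{-10r}$. Each $z'$ arises from at most $(3N)^{2r}$ points $z$. The lemma follows.
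\end{proof}

For the complete graph, Lemma~\ref{lem:hit} gives $\Pro\leq n^{Cn}\,\Pro^*$ for every graphical sequence. We claim no novelty for this case: the bound with $n^{Cn\log n}$ is in \cite{Meh}, and see also \cite{PH}. With (T1) it yields
\begin{equation}\label{eq:crude}
\E\big|\lambda_1-\E^*[\lambda_1]\big|\leq C\sqrt{n\log n}.
\end{equation}

The second lemma is a two-sided form of the local lemma for random bijections, in the spirit of Lu and Sz\'ekely \cite{LS}. Let $\pi$ be a uniform bijection from $N$ points to $N$ slots, with law $\Pr$. A \emph{pattern} is a non-empty set $F$ of disjoint point--slot pairs. We identify it with the event $F\subseteq\pi$.

\begin{lemma}\label{lem:lll}
Let $\cS$ be a family of patterns of size at most $4$. Suppose that, for each point and each slot, the patterns in $\cS$ that use it have total probability at most $\gamma$. Let $\cE$ be the event that no pattern in $\cS$ occurs. Let $F$ be a pattern of size $f$, with $f\gamma$ and $f/N$ below a small absolute constant. Then $\Pr(\cE)>0$ and
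\[
\Pr(F\mid\cE)=\big(1+O(f\gamma+\kappa(F))\big)\Pr(F),\qquad
\kappa(F)=\sum_{B\in\cS\colon B\cap F\neq\emptyset}\Pr(B\mid F).
\]
\end{lemma}

\begin{proof}
Insert the pairs of $F$ into $\pi$ one at a time, each by a transposition. The result $\pi'$ has law $\Pr(\cdot\mid F)$, and it retains every pair of $\pi$ that uses no point or slot of $F$. Let $\cS_0\subseteq\cS$ consist of the patterns that use no point or slot of $F$, and let $\cE_0$ be the event that none of them occurs. Then $\pi'\in\cE_0$ implies $\pi\in\cE_0$, so $\Pr(F\cap\cE_0)\leq\Pr(F)\Pr(\cE_0)$.

By induction on $|\cS|$, $\Pr(\cE)>0$ and
\begin{equation}\label{eq:lllup}
\Pr(F\mid\cE)\leq\frac{\Pr(F)}{1-4f\gamma}\qquad\text{for every pattern $F$ with }8f\gamma\leq1 .
\end{equation}
Indeed, if $\cS_0\neq\cS$, then the induction hypothesis gives $\Pr(\cE\mid\cE_0)\geq1-2\sum_{B\in\cS\setminus\cS_0}\Pr(B)\geq1-4f\gamma$. This implies \eqref{eq:lllup}, and the choice $F\in\cS$ gives positivity. The case $\cS_0=\cS$ is immediate.

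For the lower bound,
\[
\frac{\Pr(F\mid\cE)}{\Pr(F)}=\frac{\Pr(\pi'\in\cE)}{\Pr(\pi\in\cE)}\geq1-\sum_{B\in\cS}\Pr(B\subseteq\pi',\,B\not\subseteq\pi\mid\pi\in\cE).
\]
The event in the sum is determined by the pairs of $\pi$ that use a point or slot of $F$ or $B$. It is therefore a disjoint union of patterns of size at most $2f+8$, and by \eqref{eq:lllup} the conditioning at most doubles its probability. Without the conditioning, the probability is at most $\Pr(B\mid F)$ if $B\cap F\neq\emptyset$. It equals $\Pr(B\mid F)-\Pr(B)=O(f/N)\Pr(B)$ if $B\in\cS_0$, and it is zero otherwise. Finally, $\sum_{B\in\cS}\Pr(B)\leq N\gamma$.
\end{proof}

\subsection{Estimate of the numerator}\label{sec:num}

{\bf 1.}
Put $X_U=\sum_{i\in U}x_i$ and $\rho=\sum_{i\in U}x_i^2/X_U^2$. By Lemma~\ref{lem:basic}(c), for $i\in U$,
\begin{equation}\label{eq:XU}
L=(1+\eta)X_UX,\qquad \frac{x_i}{X_U}=(1+\eta)\frac{d_i}L,\qquad \rho=(1+\eta)\sum_{i\in U}\frac{d_i^2}{L^2}=\eta .
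\end{equation}
Let $t_j=\rho+\rho x_jX_U$ for $j\in J$, and $t_0=\rho+\rho^2X_U^2$. Since $0\leq x_ix_j-p_{ij}\leq x_i^2x_j^2$,
\begin{equation}\label{eq:mu}
\mu_j=(1-\eps_j)x_jX_U\quad(j\in J),\qquad2\mu_0=(1-\eps_0)X_U^2,\qquad0\leq\eps_j\leq t_j .
\end{equation}
By Lemma~\ref{lem:basic}(b), $p_{ij}\leq\eps$ and $x_ix_j\leq2p_{ij}$ for $i\in U$ and $j>h$. Note that $\rho X_U\leq x_{k+1}$, $\rho x_j^2X_U^2=\sum_{i\in U}x_i^2x_j^2$ and $\rho^2X_U^4=\sum_{i,j\in U}x_i^2x_j^2$. Using $y\leq1+y^2$ for the terms $\rho\mu_j$, we get
\begin{equation}\label{eq:t}
t_j\leq3\eps,\qquad\sum_{j\in J_0}t_j(\mu_j+1)=O(\sigma^2\ell^2)=O(k/\eps).
\end{equation}
Put $\Xi(g)=\sum_{j\in J_0}t_j|a_j-\mu_j|$. For all real $y$ we have $y(a_j-\mu_j)\leq I_j+\mu_j(e^y-1-y)$. Taking $y=\pm2Ct_j$, we obtain, for every constant $C$,
\begin{equation}\label{eq:Xi}
C\,\Xi(g)\leq\tfrac12I(g)+O(k).
\end{equation}

\medskip\noindent{\bf 2.}
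Fix an admissible $g$. Give each $i\in U$ a set of $d_i'=d_i-s_i$ points, so that there are $L'=L-s$ points in total. Create $a_j$ \emph{places} in class $j$. A place is a single slot if $j\in J$, and an ordered pair of slots if $j=0$. A bijection from points to slots turns each place into an edge of its class, or into a loop. Let $\Phi(g)$ be the probability that a uniform bijection gives a simple graph. Then
\[
\Omega(g)=\frac{(L-s)!}{\prod_{i\in U}(d_i-s_i)!}\cdot\frac{\Phi(g)}{2^{a_0}\prod_{j\in J_0}a_j!}.
\]
Write $\propto$ for equality up to a factor independent of $g$, and let $\Pi(g)=\prod_{i\in U}(d_i)_{s_i}/d_i^{s_i}\leq1$. Since $\eta s+s^2/L=O(k)$, \eqref{eq:XU} gives
\[
\frac{(L-s)!}{\prod_i(d_i-s_i)!}\propto\Pi(g)\,e^{O(k)}\prod_{i\in U}(x_i/X_U)^{s_i}.
\]
By Stirling's formula, $e^{-\mu_j}\mu_j^{a_j}/a_j!=e^{-I_j+O(\ell)}$. Together with \eqref{eq:mu} and $2a_0+\sum_{j\in J}a_j=L-s$, this gives
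\[
\frac1{2^{a_0}\prod_ja_j!}\propto e^{-I(g)+O(k\ell+\Xi(g))}\,X_U^{s}\prod_{j\in J}x_j^{-a_j}.
\]
Since $\Pro^*(g)\propto\prod_{j\in J}x_j^{-a_j}\prod_{i\in U}x_i^{s_i}$, we conclude that
\begin{equation}\label{eq:Omega}
\Omega(g)\propto\Pro^*(g)\,\Pi(g)\,\Phi(g)\,e^{-I(g)+O(k\ell+\Xi(g))}.
\end{equation}

\medskip\noindent{\bf 3.}
Let $N_j=\lfloor2\mu_j+1\rfloor$, and mark $\tilde a_j=\min\{a_j,N_j\}$ places in each class $j$. Let $\cS$ consist of the patterns that fill one marked place with a loop, or two marked places with parallel edges that are not loops. Their total probability is
\[
\beta(\tilde a)=\frac{\rho'}2\sum_{j\in J}(\tilde a_j)_2+\rho'\tilde a_0+\rho''(\tilde a_0)_2,\qquad
\rho'=\frac{\sum_i(d_i')_2}{(L')_2},\quad\rho''=\frac{\sum_{i\neq j}(d_i')_2(d_j')_2}{(L')_4},
\]
where the last two sums run over $U$.

Condition on any pattern of size $o(L)$. The expected number of marked places, among those it leaves empty, that join a given $i\in U$ to a given $j$ is $O(N_jd_i/L)$ for $j\in J$, and $O(N_0d_id_j/L^2)$ for $j\in U$. By \eqref{eq:XU} and \eqref{eq:mu}, both are $O(x_ix_j)+\eta=O(\eps)$. Moreover, a given point or slot lies in a loop with probability $O(D/L)=\eta$. Hence Lemma~\ref{lem:lll} applies with
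\begin{equation}\label{eq:gamma}
\gamma=O(\eps),\qquad\kappa(F)=O(|F|\eps),
\end{equation}
for every pattern $F$ of size $O(\ell^2)$ that fills whole places and contains no member of $\cS$. The same holds for every subfamily of $\cS$. Excluding the members of $\cS$ one after the other, we find that
\[
\Phi(g)\leq\Pr(\cE)=\exp\big(-(1+O(\eps))\beta(\tilde a)\big),
\]
with equality if $a_j\leq N_j$ for all $j$.

Next, $\sum_{i\in U}d_is_i\leq(h/K)\sum_{i\in U}d_i^2+Ks=O(\eps\rho L^2)$. So, with $\rho_0=\sum_{i\in U}(d_i)_2/L^2$,
\[
\rho'=\rho_0+O(\eps\rho),\qquad\rho''=\rho_0^2+O\big(\eps\rho^2+\eps\rho/X_U^2\big).
\]
The last term accounts for the summands $i=j$, by $x_{k+1}^2\leq2\eps$. Let $\beta_0$ be the polynomial $\beta$ with $\rho',\rho''$ replaced by $\rho_0,\rho_0^2$. It does not depend on $g$. By \eqref{eq:t}, $\beta(\tilde a)=O(k/\eps)$ and $\beta(\tilde a)=\beta_0(\tilde a)+O(k)$. On the box $\prod_j[0,N_j]$ we have $\partial_j\beta_0=O(t_j)$, and also $|\tilde a_j-\mu_j|\leq|a_j-\mu_j|$. Therefore
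\[
\log\Pr(\cE)=-\beta_0(\mu)+O(k+\Xi(g)).
\]
Combining this with \eqref{eq:Xi} and \eqref{eq:Omega}, we find a number $\Omega_0$, independent of $g$, such that
\begin{align}
\Omega(g)&\leq\Omega_0\,\Pro^*(g)\,e^{-I(g)/2+Ck\ell}&&\text{for all admissible }g,\label{eq:up}\\
\Omega(g)&\geq\Omega_0\,\Pro^*(g)\,\Pi(g)\,e^{-2I(g)-Ck\ell}&&\text{if moreover }a_j\leq N_j\text{ for all }j.\label{eq:low}
\end{align}

\subsection{Estimate of the denominator}

For light $i$, the $\Pro^*$-mean $\bar s_i$ of $s_i$ is at most $2hK\xi_1=\eta$, and $\sum_i\bar s_i\leq2hD$. Hence
\begin{equation}\label{eq:V}
\E^*[e^V]\leq\prod_{i\text{ light}}\Big(1+\sum_{m\geq2}\frac{(e\bar s_i)^m}{m!}\Big)\leq e^{\eta hD}\leq e^{k}.
\end{equation}

Form a multigraph on $[k]\cup\{*\}$ as follows. Take all pairs that can belong to the dense part, with their probabilities $p_{ij}$, and contract $U$ to the vertex $*$. For $j\in J$ add $N_j$ edges $j*$, each with probability $\mu_j/N_j$. Add $N_0$ loops at $*$, each with probability $\mu_0/N_0$. By \eqref{eq:XU} and \eqref{eq:mu}, Lemma~\ref{lem:hit} applies with $y_j=x_j$, $y_*=X_U$ and $\vec c=(d_1,\dots,d_k,L)$. So the degrees equal $\vec c$ with probability at least $e^{-Ck\ell}$. On that event, the dense part $g$ has the right degrees on $H$, and the number of added edges kept in class $j$ is $a_j\leq N_j$.

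Let $\tilde I$ be defined as $I$, but from these binomial numbers. By the Chernoff bound, the $j$-th number takes the value $a_j$ with probability at most $e^{-I_j}$. So $e^{\tilde I}$ has mean at most $\prod_j(N_j+1)=e^{O(k\ell)}$. By Markov's inequality and \eqref{eq:V}, there is therefore a set of $g$ of $\Pro^*$-probability at least $e^{-O(k\ell)}$ on which the degrees on $H$ are right, $0\leq a_j\leq N_j$, and $I(g)+V(g)=O(k\ell)$.

For each such $g$, take the $V(g)$ edges at light vertices with $s_i\geq2$, and move their endpoints in $U$ to distinct vertices of $U$ with $s_i=0$. There are enough of these, because $s=o(n)$. This leaves every $a_j$ unchanged. It changes $\Pro^*(g)$ by a factor $e^{O(k\ell^2)}$, by \eqref{eq:XU}, and each outcome arises in at most $e^{O(k\ell^2)}$ ways. The outcome is admissible and has $s_i\leq1$ for all light $i$, so $\Pi\geq e^{-sh/K}\geq e^{-k}$. Summing \eqref{eq:low} over the outcomes gives $\sum_g\Omega(g)\geq\Omega_0e^{-O(k\ell^2)}$. With \eqref{eq:up}, this proves Theorem~\ref{thm:transfer}.\qed

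\section{Proof of the main theorems}\label{sec:proof}

We first finish the proof of Theorem~\ref{thm:red}. If $\sigma^2\geq n\ell^2$, then there are no light vertices, so $\bar\Lambda=\E^*[\lambda_1]$ and \eqref{eq:crude} suffices. Assume therefore that $\sigma^2<n\ell^2$, and let $G$ have law $\Pro$.

\medskip
\paragraph{\bf Conditioning.}
For a large constant $C'$, the dense part $g$ of $G$ has the following properties with probability $1-o(1/n)$:
\begin{itemize}
\item[(G1)] $I(g)+V(g)\leq C'k\ell^2$;
\item[(G2)] each $j\in H$ has $\nu\xi_j+O(\sigma^2/\ell)$ light neighbours;
\item[(G3)] $|\E^*[\Lambda(\hat A,\Gamma)\mid g]-\bar\Lambda|\leq\sigma/\ell$.
\end{itemize}
Indeed, (G1) follows from Theorem~\ref{thm:transfer} and \eqref{eq:V}. Under $\Pro^*$, (G2) and (G3) fail with probability at most $e^{-c\sigma^2/\ell^2}$, by the Chernoff bound and (T1). Since $k\ell^2=O(\sigma^2\ell^{-8})$, Theorem~\ref{thm:transfer} carries this over to $\Pro$.

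Fix such a $g$. Call class $j$ \emph{regular} if $\mu_j\geq\ell^5$ and $|a_j-\mu_j|\leq\ell^{-2}\mu_j$. Since $I_j\geq(a_j-\mu_j)^2/(2\max\{a_j,\mu_j\})$, (G1) gives
\begin{equation}\label{eq:irr}
\sum_{j\text{ irregular}}(a_j+\mu_j)=O(k\ell^6).
\end{equation}
Condition also on the edges of $G$ in the irregular classes, and write $\Pro'$ for the conditional law. All estimates below are uniform in the conditioning. Now let $d_i'$ be the number of edges at $i\in U$ that lie in regular classes, so that $L'=\sum_{i\in U}d_i'=(1+O(\ell^{-2}))L$.

Call a heavy $i\in U$ \emph{damaged} if it has more than $\ell^{-2}d_i$ edges in irregular classes. By \eqref{eq:irr},
\begin{equation}\label{eq:dam}
\sum_{i\text{ damaged}}d_i=O(k\ell^8)=o(\sigma^2).
\end{equation}
The other heavy $i\in U$ satisfy $d_i'=(1+O(\ell^{-2}))d_i$. Call a pair \emph{retained} if it lies in a regular class, has no damaged endpoint, and has at least one heavy endpoint. Let $G_0$ be the set of retained edges of $G$. Let $g_0$ be $g$ without the edges at light vertices with $s_i\geq2$. To pass from $G$ to $g_0\cup G_0$ we delete $o(\sigma^2)$ edges and a graph of maximal degree at most $K$. Hence
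\begin{equation}\label{eq:prune}
\lambda_1(G)=\lambda_1(g_0\cup G_0)+o(\sigma).
\end{equation}

\paragraph{\bf A comparison graph.}
Put $\xi_j'=a_j/L'$ for $j\in J$ and $\xi_j'=2a_0d_j'/L'^2$ for $j\in U$, where $a_j$ is replaced by $0$ for the irregular classes. This is a probability vector on $J\cup U$. Let $T$ consist of the regular $j\in J$ and, if class $0$ is regular, of the undamaged heavy vertices in $U$. By \eqref{eq:XU} and \eqref{eq:mu}, $\xi'_j=(1+O(\ell^{-2}))\xi_j$ on $T$.

Define a random set $Y$ of retained pairs by the following independent choices. A retained pair $ij$ of heavy vertices, with $i\in U$, is present with probability $d_i'\xi_j'=(1+O(\ell^{-2}))p_{ij}$. Each light $i$ makes $d_i'$ independent draws from $\xi'$, and is joined to the vertices of $T$ that it draws. Note that it is joined to all of a given set $S\subseteq T$ with probability $(1+\eta)(d_i')_{|S|}\prod_{j\in S}\xi_j'$.

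Let $F$ be a set of at most $4\ell^2$ retained pairs, of which $f_0$ lie in class $0$. Under $\Pro'$, the edges in the regular classes come from the bijection of Section~\ref{sec:num}, conditioned to give a simple graph. All places are now marked, so \eqref{eq:gamma} applies. On simple outcomes, the event $F\subseteq G_0$ is a disjoint union of
\[
2^{f_0}(a_0)_{f_0}\prod_{j\in J}(a_j)_{\deg_F(j)}\prod_{i\in U}(d_i')_{\deg_F(i)}
\]
patterns, each of unconditional probability $1/(L')_{|F|+f_0}$. Apart from those at light vertices, the non-trivial falling factorials have arguments at least $\ell^5/2$. Replacing them by powers costs a factor $1+O(1/\ell)$ in total. So Lemma~\ref{lem:lll} gives
\begin{equation}\label{eq:sub}
\Pro'(F\subseteq G_0)=(1+o(1))\Pr(F\subseteq Y),\qquad|F|\leq4\ell^2 .
\end{equation}

\begin{lemma}\label{lem:Y}
The mean of $\lambda_1(g_0\cup Y)$ is $\bar\Lambda+o(\sigma)$.
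\end{lemma}

\begin{proof}
We have $\lambda_1(g_0\cup Y)=\Lambda(\hat A_Y,\Sigma)$. Here $\hat A_Y$ is the adjacency matrix on the heavy vertices, and $\Sigma=\sum_iy_iy_i^t$, where $y_i$ indicates the neighbours of the light vertex $i$.

Couple $\hat A_Y$ with $\hat A$ under $\Pro^*(\cdot\mid g)$, pair by pair. They agree on the dense part. The other non-retained pairs carry $o(\sigma^2)$ edges of $\hat A$ on average, by \eqref{eq:irr} and \eqref{eq:dam}. On a retained pair they differ with probability $O(\ell^{-2})p_{ij}$. By (T2), these differences form a matrix of expected norm $O(\ell^{-2}\sigma+\sqrt{D/\ell}+\ell)$. So $\|\hat A_Y-\hat A\|$ has mean $o(\sigma)$.

We next show that the mean $\bar\Sigma$ of $\Sigma$, which is supported on $H\cup T$, satisfies $\|\bar\Sigma-\Gamma\|=o(\sigma^2)$. Its $H\times H$ block is diagonal, with entries $\nu\xi_j+o(\sigma^2)$ by (G1) and (G2). Its $H\times T$ block has norm at most $2sK\|\xi\|=\eta\sigma^2$. Its $T\times T$ block equals, entry by entry,
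\[
(1+o(1))\big(\nu'\diag(\xi_T)+\nu_2'\xi_T\xi_T^t\big),
\]
where $\nu',\nu_2'$ are defined as $\nu,\nu_2$ from the $d_i'$. The differences $\nu-\nu'$ and $\nu_2-\nu_2'$ are $O(K(s+k\ell^6))$, and $\|\xi\|^2\leq\xi_1=\eta$. So the primes can be dropped at a cost $\eta\sigma^2$.

It remains to bound the parts of $\Gamma$ that have not appeared. Let $T'$ be the set of heavy vertices outside $H\cup T$. Since $\nu\xi_j\leq L\xi_j=(1+\eta)x_jX_U$, equations \eqref{eq:mu}, \eqref{eq:irr} and \eqref{eq:dam} give $\nu\sum_{j\in T'}\xi_j=o(\sigma^2)$. This bounds the diagonal part on $T'$. It also gives
\[
\nu_2\sum_{j\in H\cup T'}\xi_j^2\leq K\xi_1(2hD+\sigma^2)=\eta\sigma^2 .
\]
By \eqref{eq:nu}, the rank-one part outside $T\times T$ therefore has norm $o(\sigma^2)$.

Finally, the $y_i$ are independent with $\|y_i\|^2\leq K$. By (T2), $\|\Sigma-\bar\Sigma\|$ has mean $O(\sigma\sqrt{K\ell}+K\ell)=o(\sigma^2)$. The lemma follows from \eqref{eq:lip} and (G3).
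\end{proof}

\paragraph{\bf Weak law of large numbers.}
Let $q=2\ell^2$. For a set $Z$ of retained pairs put $f(Z)=(\tr A^q)^{1/q}$, where $A$ is the adjacency matrix of $g_0\cup Z$. Then $\lambda_1\leq f\leq n^{1/q}\lambda_1$. By Lemma~\ref{lem:Y} and \eqref{eq:sandwich}, the mean $\bar f$ of $f(Y)$ satisfies $\bar f\sim\bar\Lambda\geq\sigma/2$.

Being a Schatten norm, $f$ is convex and $\sqrt2$-Lipschitz in the edge indicators. Since $q\sqrt K/\sigma\to0$, Jensen's inequality and (T1) show that $f(Y)^q$ and $f(Y)^{2q}$ have means $(1+o(1))\bar f^q$ and $(1+o(1))\bar f^{2q}$. Both are polynomials in the edge indicators, with non-negative coefficients and degree at most $4\ell^2$. By \eqref{eq:sub}, the same asymptotics hold for $f(G_0)$ under $\Pro'$.

Chebyshev's inequality now gives $f(G_0)/\bar f\to1$ in probability, and Jensen's inequality bounds the mean of $f(G_0)$ by $(1+o(1))\bar f$. Recall \eqref{eq:prune}, and use $\lambda_1\leq n$ when one of (G1)--(G3) fails. We obtain $\lambda_1/\bar\Lambda\to1$ in $\Pro$-probability and $\E[\lambda_1]\sim\bar\Lambda$. This proves Theorem~\ref{thm:red}. With \eqref{eq:sandwich}, it also proves the weak law and the lower bound in Theorem~\ref{thm:main}.

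\medskip
For the upper bound we may pass to a subsequence along which $D^{3/2}/n\to b\in[0,\infty]$. The case $b=\infty$ is \eqref{eq:sandwich}. In the other cases we use that $x_ix_j=X^2\xi_i\xi_j\geq\nu\xi_i\xi_j$, by Lemma~\ref{lem:basic}(a).

\medskip
\paragraph{\bf Case $b=0$.}
By Lemma~\ref{lem:basic}(a) and \eqref{eq:nu},
\[
\nu\xi_i\xi_j\leq\min\{x_ix_j,2D^2/n\}\leq(1+2D^2/n)\,p_{ij}.
\]
Hence $\|\Gamma^*-\Gamma\|\leq(1+2D^2/n)\sigma=o(\sigma^2)$, and \eqref{eq:lip} gives $\bar\Lambda^*\sim\bar\Lambda$.

\medskip
\paragraph{\bf Case $0<b<\infty$.}
Let $Q$ be the set of heavy $j$ with $\nu\xi_j\geq\sigma^2/\ell$, and let $\xi_Q$ be $\hat\xi$ with its other coordinates set to zero. Then $\nu\|\hat\xi-\xi_Q\|^2\leq\sigma^2/\ell$, so $\Gamma^*$ is within $o(\sigma^2)$ of $\Gamma+\nu\xi_Q\xi_Q^t$. For $i,j\in Q$ we have $x_ix_j\geq D^2/(\ell^2Kn)\to\infty$. So $p_{ij}\to1$ uniformly on $Q\times Q$, and $|Q|\leq2\sigma$. Let $M$ be $\hat A$ with all entries in $Q\times Q$ set to $1$. Then $\E^*\|M-\hat A\|=o(\sigma)$. We show that, for every realisation,
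\begin{equation}\label{eq:opt}
R:=\frac{\Lambda(M,\Gamma+\nu\xi_Q\xi_Q^t)}{\Lambda(M,\Gamma)}\leq\cR(b'),\qquad b'=\nu^{1/2}\xi_1^{3/2}.
\end{equation}
This suffices, because $b'\leq b+o(1)$. We may assume that $Q\neq\emptyset$ and $R>1$.

Let $z$ be the numerator in \eqref{eq:opt}, attained at $v\geq0$. Then
\[
z^2=z\,v^tMv+v^t\Gamma v+\nu(\xi_Q^tv)^2,\qquad(z/R)^2\geq(z/R)\,v^tMv+v^t\Gamma v .
\]
For $u\geq0$ supported on $Q$, put $a(u)=(\sum_ju_j)^2$, $\tau(u)=\nu\sum_j\xi_ju_j^2$ and $w(u)=\nu(\sum_j\xi_ju_j)^2$. Eliminating $z^2$ and dropping non-negative terms, we see that the restriction $u\neq0$ of $v$ to $Q$ satisfies
\begin{equation}\label{eq:key}
w(u)-(R-1)z\,a(u)\geq(R^2-1)\tau(u).
\end{equation}
Now choose a unit vector $u\geq0$ on $Q$ that maximises the ratio of the left side to $\tau(u)$. It still satisfies \eqref{eq:key}. The maximum is positive, so the first-order conditions give $u_j=(c_1-c_2/\xi_j)_+$ with $c_1,c_2>0$. Thus $u_j$ is a non-decreasing function of $\xi_j$, and Chebyshev's association inequality gives
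\[
\bar\xi:=\frac{\sum_j\xi_ju_j}{\sum_ju_j}\leq\sum_j\xi_ju_j^2 .
\]
Write $a,\tau,w$ for the values at this $u$, and put $\theta=w/\tau$ and $\alpha=a/\sqrt\tau$. Then $\theta\leq1$ by Cauchy--Schwarz, and
\[
\theta/\alpha=\nu\bar\xi^{\,2}/\sqrt\tau\leq\nu^{1/2}\bar\xi^{\,3/2}\leq b' .
\]
Testing with $u$ gives $z\geq z_0:=\varphi(a,\tau+w)$. So \eqref{eq:key} implies $z_0^2=z_0a+\tau+w\geq Rz_0a+R^2\tau$, that is, $z_0/R\geq\varphi(a,\tau)$. Hence $R\leq\varphi(\alpha,1+\theta)/\varphi(\alpha,1)$. This quotient decreases in $\alpha$, because $\partial_a\log\varphi(a,\tau)=(a^2+4\tau)^{-1/2}$. Since $\alpha\geq\theta/b'$, we obtain \eqref{eq:opt}, and with it \eqref{eq:main}.

\medskip
\paragraph{\bf Sharpness.}
It suffices to show that the largest ratio for given $D$ tends to $\cR(b)$ along every subsequence with $D^{3/2}/n\to b$. Fix $\theta\in(0,1)$. Take $q=\lfloor\theta n/D\rfloor$ hubs of degree $D$. Give all other vertices degree $1$, except for one of degree $2$ if parity requires it. This sequence is realised by a disjoint union of stars. For $b=0$ there is nothing more to prove, so let $b>0$. Then $q/\sqrt D\to\theta/b$.

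In any realisation, delete the edges that meet no hub, and the edges at the vertex of degree $2$. Afterwards no two hubs share a neighbour that is not a hub. Hence $\lambda_1\leq\varphi(q,D)+O(1)$ under $\Pro$.

By Theorem~\ref{thm:red} and \eqref{eq:sandwich}, it follows that $\sigma=O(\sqrt D)$. So there are $o(D)$ heavy vertices, and $\nu\sim n$. The degree constraint at a hub $j$ then gives $\nu\xi_j\sim D$. For two hubs, $x_ix_j\geq\nu\xi_i\xi_j\sim D^2/n\to\infty$. Let $v$ be the unit vector that is constant on the hubs and zero elsewhere. Then $\E^*[v^t\hat Av]\sim q$ and $v^t\Gamma^*v\geq(1+\theta-o(1))D$. By convexity of $\varphi$ in its first argument,
\[
\frac{\E^*[\lambda_1]}{\E[\lambda_1]}\geq(1-o(1))\frac{\varphi(q,(1+\theta)D)}{\varphi(q,D)}\longrightarrow\frac{\varphi(\theta/b,1+\theta)}{\varphi(\theta/b,1)} .
\]
Taking the supremum over $\theta$ completes the proof of Theorem~\ref{thm:main}.\qed

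\medskip
\paragraph{\bf The additive shift.}
The upper bound in Theorem~\ref{thm:shift} follows from \eqref{eq:crude}. For the examples, take integers $r\geq1$ and $q\geq2r$, and a positive multiple $N$ of $q$. Put $n=N+q$ and $u=Nr/q$. Take $q$ hubs of degree $q-1+u$ and $N$ vertices of degree $r$.

The two degree sums differ by $q(q-1)$. In both ensembles this forces the hubs to form a clique and the other vertices to form an independent set. Under $\Pro$ the edges in between form a biregular graph, so $\lambda_1=\varphi(q-1,ur)$. Under $\Pro^*$ they are independent with probability $r/q$. So $\lambda_1\geq\varphi(q-1,\tau)$, where $\tau=q^{-1}\sum_{i=1}^NZ_i^2$ and the $Z_i$ are independent $\mathrm{Bin}(q,r/q)$ variables.

The variable $\tau$ has mean $u(r+1-r/q)$ and variance $O(Nr^3/q^2)=O(ur)$. Hence $S=(q-1)^2+4\tau$ has variance $O(\E^*[S])$, while $\E^*[S]\to\infty$. Apply the inequality $\sqrt y\geq1+\frac12(y-1)-\frac12(y-1)^2$ to $y=S/\E^*[S]$. This gives
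\[
\Delta\geq\varphi\big(q-1,u(r+1-r/q)\big)-\varphi(q-1,ur)-o(1)\geq\frac{u(1-r/q)}{\sqrt{q^2+4u(r+1)}}-o(1).
\]
For (a), take $r=1$ and $q=3$ in the first bound. For (b), take $r=1$ and $q\ll u\ll q^2$ in the second. Then $m_\infty\sim u$ and $m_\infty^2/n\sim u/q$. For (c), take $q=tr$ and $N=t^3r$ with $t\to\infty$, so that $u=t^2r$ and $m_\infty/m_0\sim t^2$. In (b) and (c), the quantities $u/q$ and $t$ may diverge arbitrarily slowly with $n$.\qed

\end{document}
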